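# Top-Down Approximations of the Bayes-Optimal Hierarchical Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much accuracy is lost when a taxonomy is labelled from the roots down, with a simple decision at each node. The Bayes-optimal classifier for the H-loss works in the opposite direction, and its decision at a node depends on every parameter in the subtree. We show that, under the linear data model of Cesa-Bianchi et al., this dependence can be compressed to a size unrelated to the subtree. With $O(\varepsilon^{-3})$ adaptive linear tests per visited node, a top-down classifier is within a factor $1+\varepsilon$ of the Bayes risk on every instance. A single linear-threshold function per node achieves a factor 4. Neither bound depends on the taxonomy, the cost coefficients, or the dimension. We also show that $\Omega(\varepsilon^{-2})$ tests are necessary, that one test cannot guarantee a factor 2, and that the reference classifier of earlier analyses can be off by a factor linear in the number of classes.

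## 1 Introduction and basic definitions

We consider classification in a taxonomy where an instance may be labelled with several, possibly partial, paths. For this setting Cesa-Bianchi, Gentile, Tironi and Zaniboni [7] introduced the H-loss and used two kinds of classifiers. The first places a linear-threshold function at each node and is evaluated top-down, skipping the subtree of every rejected node. The second, H-BAYES, is optimal, but must process a whole subtree before it can label its root. The regret bounds of [7, 9] are relative to a classifier of the first kind. We ask how complicated the node decisions of a top-down classifier must be if it is to compete with H-BAYES.

Bottom-up and other exact decoders for hierarchical losses appear in, e.g., [4, 8, 10, 11]. The cost of top-down search is studied in [5] for thresholded marginals, where no lookahead is needed. For other losses, it is known that suitable training makes top-down prediction consistent when the node classifiers are unrestricted [3, 13]. We know of no earlier taxonomy-independent bound on the complexity of the node classifiers needed for the H-loss.

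Our answer has three parts. First, one halfspace per node gives at most four times the Bayes risk (Theorem 4). Second, linear decision trees of depth $O(\varepsilon^{-3})$ give a factor $1+\varepsilon$ (Theorem 8, the main result). Finally, we prove lower bounds for both statements, and show that both fail if the linear model is replaced by a logistic one (Theorem 9).

A *taxonomy* is a forest on the nodes $1,\dots,N$. We use $\mathrm{anc}(i)$, $\mathrm{child}(i)$ and $\mathrm{sub}(i)$ for the ancestors, children and subtree of $i$. A *multilabel* is a vector $y\in\{0,1\}^N$ such that $y_i=1$ implies $y_j=1$ for all $j\in\mathrm{anc}(i)$. *Instances* are points of the unit sphere $\mathbb S\subset\mathbb R^d$. We write $\{\phi\}$ for the indicator of $\phi$, and $a_+=\max(a,0)$.

A *top-down classifier* is given by functions $g_i:\mathbb S\to\{0,1\}$. It sets $\hat y_i=1$ if and only if $i$ and all its ancestors *accept* $x$, that is, their functions equal 1. Only the roots and the children of nodes labelled 1 need to be evaluated. A *linear test* compares $w^\top x$ with a constant. A *linear decision tree of depth $D$* accepts or rejects after at most $D$ adaptively chosen linear tests.

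## 2 The H-loss and the data model

Given costs $c_1,\dots,c_N>0$, the H-loss is
$$\ell_H(\hat y,y)=\sum_i c_i\,\{\hat y_i\ne y_i\ \wedge\ \hat y_j=y_j\text{ for all }j\in\mathrm{anc}(i)\}.$$
In the model of [6, 7], each node has a unit vector $u_i$. If $i$ is a root, or its parent has label 1, then $i$ independently receives label 1 with probability $p_i(x)=(1+u_i^\top x)/2$. Otherwise it receives label 0. Put $q_i=1-p_i$. On the sphere,
$$p_i(x)=\|x+u_i\|^2/4,\qquad q_i(x)=\|x-u_i\|^2/4. \tag{1}$$

The expected H-loss at $x$ of a top-down classifier is the sum $T(x)$ over the roots of
$$T_i=\begin{cases}c_ip_i&\text{if }g_i=0,\\ c_iq_i+p_i\sum_{k\in\mathrm{child}(i)}T_k&\text{if }g_i=1.\end{cases}$$
Minimizing from the leaves up, as in [7], shows that the Bayes risk $H(x)$ is the sum over the roots of
$$H_i=c_i\min(p_i,\ q_i+p_is_i),\qquad s_i=\frac1{c_i}\sum_{k\in\mathrm{child}(i)}H_k. \tag{2}$$
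Replacing $s_i$ by $\min(1,s_i)$ does not change $H_i$. We also use (2) to define $H_i$ inside the unit ball.

Let $\Phi_i=q_i/p_i+s_i\in[0,\infty]$. Then H-BAYES is the top-down classifier with $g_i=\{\Phi_i\le1\}$. We say that a classifier *has ratio $\rho$* if $T(x)\le\rho H(x)$ for all $x\in\mathbb S$. Its risk is then at most $\rho$ times the Bayes risk under every instance distribution.

The first lemma shows that errors on the side of rejection do not compound along paths.

**Lemma 1** *Let $\rho\ge1$, and suppose that $g_i(x)=0$ whenever $\Phi_i(x)>1$. Then the predicted multilabel is contained in that of H-BAYES, and*
$$T(x)\le\rho H(x)+\sum_i c_i\,\{\Phi_i(x)\le1/\rho\ \wedge\ g_i(x)=0\}.$$

*Proof.* The containment is immediate. We prove the inequality for each subtree, from the leaves up. If $g_i=1$, then $H_i=c_iq_i+p_i\sum_kH_k$, and the claim follows from the claim for the children. If $g_i=0$ and $\Phi_i>1/\rho$, then $H_i\ge c_ip_i/\rho=T_i/\rho$. In the remaining case $T_i\le c_i$. $\square$

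It is therefore enough to separate, at each node, the instances with $\Phi_i\le1/\rho$ from those with $\Phi_i>1$.

## 3 Comparing Bayes risks at different instances

We compare $H_j(z)$ with the average of $H_j$ under a finitely supported distribution $\lambda$ on $\mathbb S$. Throughout, $\mathbb E$ refers to $x\sim\lambda$.

The constants must not deteriorate with depth. To achieve this we prove each lower bound for all *weights* $\omega:\mathbb S\to[0,1]$ at once. At node $j$, split a weight as $\omega_1=\omega\{\Phi_j\le1\}$ and $\omega_0=\omega-\omega_1$. By (2),
$$\frac{\mathbb E[\omega H_j]}{c_j}=\mathbb E[\omega_0p_j]+\mathbb E[\omega_1q_j]+\frac1{c_j}\sum_{k\in\mathrm{child}(j)}\mathbb E[(\omega_1p_j)H_k], \tag{3}$$
and $\omega_1p_j$ is again a weight. In the proofs we drop the index $j$, write $p',q',s'$ for the values at $z$, and put $h'=H_j(z)/c_j$.

We use a standard fact (see, e.g., [2]). If the smallest ball containing a nonempty set $S\subseteq\mathbb S$ has center $w$ and radius $R$, then $w$ is the mean of a distribution on at most $d+1$ points of the closure of $S$, all at distance $R$ from $w$. We call it a *supporting distribution*. It satisfies
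$$\mathbb E\|x-v\|^2=R^2+\|w-v\|^2\quad\text{for all }v\in\mathbb R^d. \tag{4}$$
In particular $\|w\|^2+R^2=1$, and hence
$$\|x-w\|^2=R^2-2w^\top(x-w)\quad\text{for all }x\in\mathbb S. \tag{5}$$
Thus comparing $\|x-w\|$ with a constant is a linear test.

**Lemma 2** *Let $\lambda$ be a supporting distribution with center $w$ and radius $R$. Let $K$ be the set of instances within distance $R$ of $w$. For every $z\in K$ and every node $j$,*
$$q_j(z)\le2q_j(w)\qquad\text{and}\qquad \mathbb E H_j\ge\tfrac12(1-R)H_j(z).$$

*Proof.* Let $f$ be $p_j$ or $q_j$. Then $f$ is affine, and on $\mathbb S$ it equals $\|x-v\|^2/4$ for a unit vector $v$. By (4),
$$f(z)\le(R+\|w-v\|)^2/4\le(R^2+\|w-v\|^2)/2=2f(w),$$
which gives the first claim.

Let $f_{\min}=\min_Kf$. If $x$ is in the support of $\lambda$, then $x-w\perp w$ by (5). Hence $2w-x\in K$, and so $f(x)\le2f(w)-f_{\min}$. For a weight $\omega$ of mean $a$ we obtain
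$$\mathbb E[\omega f]\ge\begin{cases}a f_{\min}&\text{if }a\le\frac12,\\ (1-a)f_{\min}+(a-\frac12)f(z)&\text{if }a>\frac12.\end{cases} \tag{6}$$
The second line follows from $\mathbb E[\omega f]\ge f(w)-(1-a)(2f(w)-f_{\min})$.

Put $\kappa=1-R$. Since $p$ varies by at most $R$ on $K$, we have $p_{\min}+q_{\min}\ge\kappa$. We show from the leaves up that, for every weight,
$$\mathbb E[\omega H_j]\ge\kappa\,(\mathbb E\omega-\tfrac12)\,H_j(z).$$
Let $a=\mathbb E\omega_1$, $b=\mathbb E\omega_0$, $A=\mathbb E[\omega_1q]$ and $B=\mathbb E[\omega_0p]$. We have $a+b\le1$, and we may assume $a+b\ge\frac12$.

If $a,b\le\frac12$, then (6) gives $A+B\ge\kappa\min(a,b)\ge\kappa(a+b-\frac12)h'$.

If $b>\frac12$, then (6) gives $A+B\ge\kappa a+(b-\frac12)p'\ge\kappa(a+b-\frac12)h'$.

If $a>\frac12$, put $\alpha=a-\frac12$ and $\sigma=\min(1,s')$. By (6), $A\ge bq_{\min}+\alpha q'$ and $B\ge bp_{\min}$. The weight $\omega_1p$ has mean $a-A$. The last term of (3) is nonnegative, so by induction it is at least $\kappa(\alpha-A)\sigma$. Thus (3) is at least
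$$\begin{aligned}B+(1-\kappa\sigma)A+\kappa\alpha\sigma&\ge b\,(p_{\min}+q_{\min}-\kappa\sigma q_{\min})+\alpha\big((1-\kappa\sigma)q'+\kappa\sigma\big)\\&\ge\kappa b\,p'+\kappa\alpha\,(q'+p'\sigma)\\&\ge\kappa(b+\alpha)h'.\end{aligned}$$
Taking $\omega\equiv1$ concludes the proof. $\square$

The next lemma gives conditions under which the constant is close to 1.

**Lemma 3** *Let $\|z\|\le1$ and $0<\eta<1$.*

*(a) Suppose that every $f\in\{p_1,q_1,\dots,p_N,q_N\}$ satisfies*
$$\begin{aligned}\mathbb E\big(f(z)-f\big)_+&\le\eta f(z)&&\text{if }f(z)\le\tfrac12,\\ \mathbb E\big((1-\eta)f(z)-f\big)_+&\le\eta\,(1-f(z))^2&&\text{if }f(z)\ge\tfrac12.\end{aligned}$$
*Then $\mathbb EH_j\ge(1-3\eta)H_j(z)$ for all $j$.*

*(b) Suppose that $\mathbb E|p_j-p_j(z)|\le\eta\min(p_j(z),q_j(z))$ for all $j$. Then $\mathbb EH_j\le(1+\eta)H_j(z)$ for all $j$.*

*Proof.* (a) Put $\kappa=1-\eta$. We show from the leaves up that $\mathbb E[\omega H_j]\ge(\kappa\,\mathbb E\omega-2\eta)H_j(z)$ for every weight.

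If $p'\le\frac12$, then $h'=p'\le q'$, and pointwise
$$H_j/c_j\ge\min(p,q)\ge\kappa p'-(p'-p)_+-(\kappa q'-q)_+.$$
Each subtracted term has mean at most $\eta p'$, so the claim holds.

If $p'>\frac12$, then $q'\le h'\le p'$. Let $\sigma=(h'-q')/p'$, so that $0\le\sigma\le\min(1,s')$ and $h'=\sigma+(1-\sigma)q'$. Since $\sigma\le h'\le p'$, we also have $q'\le1-\sigma$. By induction and nonnegativity, the last term of (3) is at least $(\kappa\,\mathbb E[\omega_1p]-2\eta)\sigma$. So (3) is at least
$$\mathbb E[\omega_0p]+\mathbb E[\omega_1(q+\kappa\sigma p)]-2\eta\sigma.$$
Pointwise, we have
$$p\ge\kappa h'-(\kappa p'-p)_+,\qquad q+\kappa\sigma p\ge\kappa\big(\sigma+(1-\sigma)q\big)\ge\kappa h'-(1-\sigma)(q'-q)_+.$$
Therefore (3) is at least
$$\kappa h'\,\mathbb E\omega-\eta q'^2-\eta(1-\sigma)q'-2\eta\sigma\ \ge\ (\kappa\,\mathbb E\omega-2\eta)h'.$$
Now take $\omega\equiv1$.

(b) We again use induction. If $h'=p'$, then $\mathbb EH_j/c_j\le\mathbb Ep\le(1+\eta)h'$. Otherwise $h'=q'+p's'$, and pointwise
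$$H_j/c_j\le q+p\min(1,s)\le q'+|p-p'|+p's.$$
The right-hand side has mean at most $(1+\eta)(q'+p's')$. $\square$

## 4 The classifiers

### 4.1 One test per node

Call an instance *safe* for node $i$ if $\Phi_i\le\frac14$. Let $g_i$ accept the instances lying in the smallest ball that contains all safe instances. If none is safe, $g_i$ always rejects. By (5), $g_i$ is a linear-threshold function.

**Theorem 4** *For every taxonomy, all costs and all parameters, this classifier has ratio 4. It only predicts labels that H-BAYES also predicts.*

*Proof.* We show that $\Phi_i(z)\le1$ for every instance $z$ in the smallest ball around *any* nonempty set of safe instances. Lemma 1 then gives the result.

Let $\lambda$ be a supporting distribution, with center $w$ and radius $R$. Its points are safe, because the safe set is closed. Define $t\ge0$ by $q_i(w)=t^2/(1+t^2)$. Jensen's inequality gives $\mathbb E[q_i/p_i]\ge t^2$. Hence $\mathbb Es_i\le\frac14-t^2$ and $t\le\frac12$. Moreover $\|w\|\ge u_i^\top w=(1-t^2)/(1+t^2)$, so $R\le2t/(1+t^2)$.

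Applying Lemma 2 to $q_i$ and to the children of $i$, we get
$$\Phi_i(z)\le\frac{2t^2}{1-t^2}+\frac{(1+t^2)(1-4t^2)}{2(1-t)^2}=1-\frac{P(t)}{2(1-t)^2(1+t)},$$
where $P(t)=(1-3t)(1-3t^2)+4t^4(1+t)$. Clearly $P\ge0$ on $[0,\frac13]$. On $[\frac13,\frac12]$ the polynomial $P$ is convex, and its tangent at $\frac25$ is $0.03936+0.456\,(t-\frac25)$, which is positive there. $\square$

For the normalized costs of [7], a constant ratio is easy to obtain, because the loss in $\mathrm{sub}(i)$ never exceeds $c_i$. Theorem 4 needs no such condition, and in particular it covers the uniform H-loss.

Given the parameters, the halfspaces can be obtained from unlabelled data. We run the recursion (2) on each sample point, and at each node we enclose the safe sample points in their smallest ball. This is the quadratic program of support vector data description [12], and it uses only inner products.

**Corollary 5** *The classifier built in this way from $n$ i.i.d. instances has expected H-loss at most four times the Bayes risk plus $\frac{d+1}{n+1}\sum_ic_i$.*

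*Proof.* By the proof of Theorem 4, Lemma 1 applies with $\rho=4$. Fix a node and add the test instance to the sample. By (4), the smallest ball around the safe points is determined by at most $d+1$ of them, and removing any other point leaves it unchanged. By symmetry, the test instance is safe and rejected with probability at most $(d+1)/(n+1)$. $\square$

### 4.2 Approaching the Bayes risk

Fix a node $i$, a level $\theta>0$ and $0<\eta\le\frac1{16}$. Put $\gamma=\eta^2/4$. Call an instance *low* if $H_i\le(1-4\eta)\theta$, and *high* if $H_i>\theta$.

We separate low from high instances by enclosing the input in smaller and smaller balls. The dichotomy between being spread out in a ball and lying in a smaller one is familiar from data-dependent hashing [1]. Here Lemma 3 does two jobs. It shows that the two classes cannot both be spread out, and that they cannot stay mixed over many scales.

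**Lemma 6** *Let $R>0$ and $\|w\|^2+R^2=1$. Let $\Sigma$ be the set of instances with $(1-\gamma)R^2\le\|x-w\|^2\le R^2$. There are an orthonormal basis $b_1,\dots,b_d$ and a class $X$, either the low or the high instances, with the following property. For every $x\in X\cap\Sigma$, the coordinates $\xi_l=b_l^\top(x-w)/R$ satisfy*
$$\xi_1^2+\dots+\xi_k^2\ge\gamma k\quad\text{for some }1\le k\le\min(d,1/\gamma).$$

*Proof.* Write $\xi=(x-w)/R$. Call a finitely supported distribution on $\Sigma$ *spread* if $\mathbb E[\xi\xi^\top]\preceq\gamma I$. We first check that a spread distribution satisfies both hypotheses of Lemma 3 with $z=w$.

Fix $j$. Let $\mu=\min(p_j(w),q_j(w))$, and choose $v=\pm u_j$ with $v^\top w\ge0$. Then $4\mu=R^2+\|v-w\|^2$. By (5), $0\le w^\top(x-w)\le\gamma R^2/2$ on $\Sigma$. Writing $v=(v-w)+w$, we find
$$\big(\mathbb E(p_j-p_j(w))^2\big)^{1/2}\le\tfrac12\big(\sqrt\gamma\,R\|v-w\|+\gamma R^2/2\big)\le(\sqrt\gamma+\gamma)\mu\le\eta\mu.$$
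This gives the hypothesis of (b) and the first hypothesis of (a). For the second, apply $(\alpha-\beta)_+\le\alpha^2/(4\beta)$ with $\alpha=f(w)-f$ and $\beta=\eta f(w)\ge\eta/2$.

So a spread distribution on low instances implies $(1-3\eta)H_i(w)\le(1-4\eta)\theta$. One on high instances implies $\theta<(1+\eta)H_i(w)$. These cannot both hold, since $(1+\eta)(1-4\eta)<1-3\eta$. Let $X$ be a class carrying no spread distribution. We may assume $X\cap\Sigma\neq\emptyset$.

The convex hull of the matrices $\xi\xi^\top$, for $x\in X\cap\Sigma$, is disjoint from the convex set of symmetric matrices $M\preceq\gamma I$. Hence there is a symmetric $Q\ne0$ such that $\xi^\top Q\xi\ge\sup_{M\preceq\gamma I}\mathrm{tr}(QM)$ on $X\cap\Sigma$. The supremum is finite, so $Q\succeq0$. After scaling to $\mathrm{tr}\,Q=1$, the supremum equals $\gamma$.

Take an eigenbasis of $Q$ with eigenvalues $\nu_1\ge\dots\ge\nu_d$, and set $\nu_{d+1}=0$. Then
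$$\gamma\le\xi^\top Q\xi=\sum_{k=1}^dk(\nu_k-\nu_{k+1})\,\frac{\xi_1^2+\dots+\xi_k^2}{k}.$$
The coefficients $k(\nu_k-\nu_{k+1})$ are nonnegative and sum to 1, so one of the averages is at least $\gamma$. Since $\|\xi\|\le1$, its index is at most $1/\gamma$. $\square$

The decision tree works in phases. At the start of a phase, let $C$ be the set of instances consistent with all answers so far. Put $\delta=\sqrt\gamma/2$.

1. If $C$ has no low instance, reject. Otherwise, if it has no high instance, accept.
2. Let $w$ and $R$ describe the smallest ball around the low instances of $C$. If $\|x-w\|>R$, reject. Otherwise, if $R=0$, accept.
3. If $\|x-w\|^2<(1-\gamma)R^2$, start a new phase.
4. Take the basis and the class $X$ from Lemma 6. For $k=1,2,\dots$ up to $\min(d,1/\gamma)$, find the value $\hat\xi_k$ of $\xi_k$ rounded towards zero to a multiple of $\delta$. To do so, test the sign of $\xi_k$ and then compare $|\xi_k|$ with $\delta,2\delta,\dots$ in turn. As soon as $\hat\xi_1^2+\dots+\hat\xi_k^2\ge k\delta^2$, start a new phase.
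5. If the loop ends, reject when $X$ is the low class and accept when it is the high class.

All tests are linear in $x$, and each is determined by the previous answers.

**Lemma 7** *This tree accepts all low instances, rejects all high instances, and has depth $O(\eta^{-3})$. The implied constant is absolute.*

*Proof.* The decisions in steps 1 and 2 are correct. If $x\in X$ reaches step 4, then for the index $k$ of Lemma 6 the vector $(\hat\xi_1,\dots,\hat\xi_k)$ has norm at least $2\delta\sqrt k-\delta\sqrt k$. So no instance of $X$ reaches step 5, and that decision is correct too.

We next relate the number of tests to the decrease of the radius. Define the *progress* $\Delta\le1$ of a phase as $\gamma$ if it ends in step 3, and as $\hat\xi_1^2+\dots+\hat\xi_k^2$ if it ends in step 4. In the latter case let $\hat\xi=\sum_{l\le k}\hat\xi_lb_l$. Rounding towards zero gives $\xi^\top\hat\xi\ge\|\hat\xi\|^2$, so $\|\xi-\hat\xi\|^2\le1-\Delta$. In both cases the new set $C$ lies in a ball of squared radius $(1-\Delta)R^2$.

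A coordinate with $|\hat\xi_l|=n\delta$ takes at most $n+2\le n^2+2$ tests. A phase ending in step 4 has $1\le k\le\Delta/\delta^2$, so it takes at most $2+2k+\Delta/\delta^2\le20\Delta/\gamma$ tests. The same bound holds for a phase ending in step 3. A final phase takes at most $20/\gamma$ tests.

Along a branch, group consecutive phases into blocks, closing a block as soon as its total progress reaches 3. Every block, complete or not, takes at most $80/\gamma$ tests. Since $e^{-3}<1/16$, a complete block divides the radius by at least 4.

Let $m=\lceil8/\eta\rceil$. We claim that after $2m$ complete blocks, $C$ has no high instance, so that the tree stops. Suppose instead that $z\in C$ is high. Let $R_l>0$ be the radius in the first phase of block $l$. The ball of that phase contains $z$. By (4), and because the low set is closed, there is a low instance $x_l$ with
$$R_l\le r_l:=\|x_l-z\|\le2R_l.$$
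Thus $r_{l+1}\le r_l/2$, and $r_l\le2\cdot4^{-m}\le\eta$ for $l>m$. Let $\lambda$ be uniform on $x_{m+1},\dots,x_{2m}$.

We verify the hypotheses of Lemma 3(a). Write $f=\|\cdot-v\|^2/4$ as in (1), and let $r=\|z-v\|$. Then $f(x_l)\ge(r-r_l)^2/4$. If $r_l\ge2r$, this gives $f(x_l)\ge f(z)$. If $r_l<2r$, it gives $f(x_l)\ge(1-2r_l/r)f(z)$. The distances $r_l$ below $2r$ sum to at most $4r$, so
$$\mathbb E(f(z)-f)_+\le8f(z)/m\le\eta f(z).$$
If $f(z)\ge\frac12$, then $|f(x_l)-f(z)|\le r_l/2\le\eta f(z)$. The second hypothesis therefore holds with left-hand side zero.

Lemma 3(a) now gives $(1-4\eta)\theta\ge\mathbb EH_i\ge(1-3\eta)H_i(z)>(1-3\eta)\theta$, a contradiction. The depth is thus at most $160m/\gamma=O(\eta^{-3})$. $\square$

**Theorem 8** *Let $0<\varepsilon\le1$. For every taxonomy, all costs, every dimension and all parameters, there is a top-down classifier with ratio $1+\varepsilon$ whose decision functions are linear decision trees of depth $O(\varepsilon^{-3})$. The implied constant is absolute. The classifier only predicts labels that H-BAYES also predicts.*

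*Proof.* Fix $i$, and let $\tilde H_i$ be the function (2) for the model in which $c_i$ alone is doubled. Where $p_i>0$,
$$\tilde H_i/c_i=\min(2p_i,\ 2q_i+p_is_i)=\min\big(2p_i,\ 1-p_i(1-\Phi_i)\big).$$
If $\Phi_i\le1/(1+\varepsilon)$, then $p_i>\frac12$ and $\tilde H_i\le(1-\varepsilon/4)c_i$. If $\Phi_i>1$ and $p_i>\frac12$, then $\tilde H_i>c_i$.

Let $g_i$ reject when $u_i^\top x\le0$. Otherwise let it run the tree of Lemma 7 for $\tilde H_i$, with $\theta=c_i$ and $\eta=\varepsilon/16$. Then $g_i$ accepts where $\Phi_i\le1/(1+\varepsilon)$ and rejects where $\Phi_i>1$. Lemma 1 concludes the proof. $\square$

Both constructions tolerate estimated parameters. The expected loss of a fixed multilabel is multilinear in $p_1,\dots,p_N$, and its derivative in $p_i$ has absolute value at most $C_i=\sum_{j\in\mathrm{sub}(i)}c_j$. Hence a classifier with ratio $\rho$ for unit vectors $\hat u_i$ satisfies, in the true model,
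$$T(x)\le\rho H(x)+\frac{1+\rho}2\sum_iC_i\,\big|(u_i-\hat u_i)^\top x\big|.$$

## 5 Lower bounds

Say that a rule for building classifiers has *lookahead $k$* if $g_i$ does not depend on the parameters more than $k$ levels below $i$. The reference classifier $g_i=\{u_i^\top x\ge0\}$ of [7, 9] has lookahead 0.

**Theorem 9**

*(a) With unit costs, no rule with lookahead $k$ guarantees a ratio below $(N-1)/(2k+2)$, whenever $k+1$ divides $N-1$.*

*(b) There is a model with unit costs in which no top-down classifier with one linear test per node has ratio 2.*

*(c) For every $D$ there is a model in which linear decision trees of depth $D$ cannot give a ratio below $1+1/(54\sqrt{D+1})$.*

*(d) For every $D$ and $\rho$ there is a logistic model, $p_i(x)=1/(1+e^{-\beta u_i^\top x})$, with unit costs, in which trees of depth $D$ cannot give ratio $\rho$.*

*Proof.* Each example has a single root, and $\Phi$ refers to that root. By (2), rejecting $x$ at the root forces a ratio of at least $1/\Phi(x)$. Accepting it forces a ratio of at least $\Phi(x)$, whatever the other nodes do.

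(a) Attach $n$ paths of $k+1$ nodes to the root. Fix $x$, and give every internal node the parameter $x$. If the leaves also have parameter $x$, then $\Phi(x)=0$. If their parameters are orthogonal to $x$, then $\Phi(x)=n/2$. The root takes the same decision in both models.

(b) Let $d=2$ and $x_\pm=(\frac35,\pm\frac45)$. The root has parameter $(1,0)$ and two children with parameter $(0,1)$. Each child has $n$ leaves with parameter $x_+$. At both $x_+$ and $x_-$, each child has Bayes risk $\frac1{10}$, so $\Phi(x_\pm)=\frac14+\frac15=\frac9{20}$.

Let $z$ be an interior point of the short arc between $x_-$ and $x_+$. For large $n$, each child $j$ has $H_j(z)=p_j(z)$, and $p_j(z)\to\frac9{10}$ as $z\to x_+$. Since $\frac14+\frac95>2$, we can choose $z$, and then $n$, so that $\Phi(z)>2$. A halfspace containing both $x_+$ and $x_-$ contains one of the two arcs between them. It therefore contains $z$ or $(-1,0)$, and $\Phi(-1,0)=\infty$.

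(c) Let $n=64(D+1)$. Take a root of cost 1 with $n$ leaves of cost $2a/n$, where $a\,(1-\frac3{5\sqrt n})=\frac34$. Let the parameters be the standard basis of $\mathbb R^{n+1}$, with the root first. Consider instances $(\frac35,\xi)$ with $\|\xi\|=r=\frac45$. For these,
$$\Phi=\tfrac14+a\,(1-\|\xi\|_1/n).$$
Thus $\Phi\le1-\frac3{20\sqrt n}$ at the $2^n$ vertices $\xi\in\{\pm r/\sqrt n\}^n$, while $\Phi\ge1+\frac3{20\sqrt n}$ whenever $\|\xi\|_1\le r\sqrt n/2$.

Some leaf of the root's decision tree receives at least $2^{n-D}$ vertices. Let $\bar\xi$ be their mean, and choose $\tau\in\{\pm1\}^n$ with $\tau^\top\bar\xi=\|\bar\xi\|_1$. The average of $e^{t\tau^\top\xi}$ over all vertices is at most $e^{t^2r^2/2}$. By Jensen's inequality, $e^{t\|\bar\xi\|_1}\le2^De^{t^2r^2/2}$ for all $t>0$, and hence $\|\bar\xi\|_1\le r\sqrt{2D}$.

By convexity, $(\frac35,\bar\xi)$ satisfies the at most $D$ inequalities that define this leaf. There is a direction in $\xi$-space, supported on $D+1$ coordinates, along which all their linear forms are constant. Choose $\zeta$ in this direction with $\|\bar\xi+\zeta\|=r$. Then $\|\zeta\|\le2r$, so
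$$\|\bar\xi+\zeta\|_1\le r\sqrt{2D}+2r\sqrt{D+1}\le r\sqrt n/2.$$
The leaf thus receives instances of both kinds, and the ratio is at least $1+\frac3{20\sqrt n}\ge1+\frac1{54\sqrt{D+1}}$.

(d) Let $d=2$, and give the root the parameter $(1,0)$. Choose $2^{D+1}$ disjoint closed arcs in the open right half-circle. For each arc, attach to the root $n>2\rho$ leaves whose parameter is orthogonal to the first endpoint of that arc. At each first endpoint $\Phi\ge n/2>\rho$. For large $\beta$, we have $\Phi<1/\rho$ at each second endpoint. A tree of depth $D$ contains fewer than $2^D$ tests, and each changes value at no more than two points of the circle. So the tree is constant on one of the arcs. $\square$

## 6 Conclusions and open problems

Under the linear model, the bottom-up pass of H-BAYES can be replaced, at a loss of a factor $1+\varepsilon$, by a top-down pass whose number of tests per visited node depends only on $\varepsilon$. The tests must be prepared from the parameters of the whole subtree, but their number does not grow with it. This relies on the identity (1), which expresses the label probabilities as squared distances, and it fails for the logistic model.

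Several questions remain. The optimal depth lies between $\varepsilon^{-2}$ and $\varepsilon^{-3}$, and the optimal ratio for one test lies in $(2,4]$. We have not determined either. Theorem 8 bounds the cost of evaluating the trees, but they may have $2^{O(\varepsilon^{-3})}$ nodes, and we give no efficient way of building them. Finally, Corollary 5 starts from the model parameters. It would be useful to learn its halfspaces incrementally from labelled examples, and to test them on real taxonomies.

## References

[1] A. Andoni and I. Razenshteyn. Optimal data-dependent hashing for approximate near neighbors. In *Proc. 47th STOC*, 2015.

[2] M. Bădoiu and K.L. Clarkson. Smaller core-sets for balls. In *Proc. 14th SODA*, 2003.

[3] A. Beygelzimer, J. Langford, and P. Ravikumar. Error-correcting tournaments. In *Proc. 20th ALT*, 2009.

[4] W. Bi and J.T. Kwok. Bayes-optimal hierarchical multilabel classification. *IEEE Trans. Knowledge and Data Engineering*, 27(11), 2015.

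[5] R. Busa-Fekete, K. Dembczyński, A. Golovnev, K. Jasinska, M. Kuznetsov, M. Sviridenko, and C. Xu. On the computational complexity of the probabilistic label tree algorithms. arXiv:1906.00294, 2019.

[6] N. Cesa-Bianchi, A. Conconi, and C. Gentile. Regret bounds for hierarchical classification with linear-threshold functions. In *Proc. 17th COLT*, 2004.

[7] N. Cesa-Bianchi, C. Gentile, A. Tironi, and L. Zaniboni. Incremental algorithms for hierarchical classification. In *NIPS 17*, pages 233–240, 2004.

[8] N. Cesa-Bianchi, C. Gentile, and L. Zaniboni. Hierarchical classification: combining Bayes with SVM. In *Proc. 23rd ICML*, 2006.

[9] N. Cesa-Bianchi, C. Gentile, and L. Zaniboni. Incremental algorithms for hierarchical classification. *Journal of Machine Learning Research*, 7:31–54, 2006.

[10] C.Y. Goh and P. Jaillet. Structured prediction by conditional risk minimization. arXiv:1611.07096, 2016.

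[11] R. Plaud, A. Perez-Lebel, M. Labeau, A. Saillenfest, and T. Bonald. To each metric its decoding: post-hoc optimal decision rules of probabilistic hierarchical classifiers. arXiv:2506.01552, 2025.

[12] D.M.J. Tax and R.P.W. Duin. Support vector data description. *Machine Learning*, 54:45–66, 2004.

[13] J. Zhuo, Z. Xu, W. Dai, H. Zhu, H. Li, J. Xu, and K. Gai. Learning optimal tree models under beam search. In *Proc. 37th ICML*, 2020.
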